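# Limiting normals to constraint sets and weak sharp minima beyond Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study limiting normals to *constraint sets*, that is, sets locally defined by an arbitrary family of Lipschitz, Fréchet subdifferentiable inequalities. Weakly closed sets are examples. Limits are taken along bounded nets, which in separable spaces gives the Mordukhovich cone. For normally compact constraint sets in every Banach space, we prove that the limiting cone equals Ioffe's approximate cone, generates the Clarke cone and satisfies the exact extremal principle. We deduce a dual criterion for weak sharp minima of subsmooth infinite programs whose solution set is such a set. Normal compactness can be omitted from the Clarke formula, and from the criterion, exactly in Asplund spaces: every other Banach space carries a $C^\infty$ function whose zero set is nonempty, proper, and has no nonzero limiting normal.

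**Keywords** Infinite optimization · Limiting normal cone · Asplund space · Subsmoothness · Weak sharp minima

**Mathematics Subject Classification** 49J52 · 90C34 · 90C48 · 46B20

## 1 Introduction

An infinite optimization problem on a Banach space $X$ has the form

$$\min f(x)\quad\text{subject to }\ \phi_y(x)\le 0\ \ \forall y\in Y,\quad x\in A.\tag{OP}$$

Its first order analysis requires normals to the solution set and to the epigraph of $\Phi:=\sup_y\phi_y$. These sets can be irregular even when the data are smooth. In Asplund spaces the limiting normal cone $N_M$ is the standard tool. Mordukhovich and Shao [11] developed its calculus and showed that it generates the Clarke normal cone of every closed set:

$$N(S,u)=\overline{\rm co}^{w^*}N_M(S,u).\tag{1.1}$$

Earlier formulas of this kind, under restrictions on the space or weak compactness of the set, are due to Treiman [13] and Borwein and Strójwas [2].

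The spaces $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$ are not Asplund. In every non-Asplund space, Fabian and Mordukhovich [5] found a Lipschitz epigraph without nonzero limiting normals. Wei, Théra and Yao [16] recently used this set to study necessary conditions for metric subregularity. Outside Asplund spaces one therefore usually works with the Clarke cone or with Ioffe's approximate cone [7]. However, the example of [5] is the region under a rough norm. It does not tell us what happens for the sets that (OP) produces.

This question arises in the work of Zheng and Ng [18] on weak sharp minima of subsmooth problems. In finite dimensions they obtained equivalent criteria using the Fréchet, limiting and Clarke normal cones of the solution set. In Banach spaces they proved that the Clarke criterion is sufficient and the Fréchet criterion is necessary. Related dual criteria in Asplund spaces appear in [15], and primal ones in [14].

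We answer the question for *constraint sets* (Definition 3.1). We use the cone $\tilde N$ of weak\* limits of bounded nets of $\varepsilon$-normals, which equals $N_M$ when $X$ is separable.

- In every Banach space, (1.1) holds with $\tilde N$ for normally compact constraint sets, and so does the exact extremal principle. Sum and multiplier rules follow for locally Lipschitz functions that are weakly lower semicontinuous or are suprema of Lipschitz subdifferentiable functions (Sect. 3).
- In every non-Asplund space, some nonempty proper zero set of a $C^\infty$ function has $\tilde N=\{0\}$ at all its points. On $\ell_1$ there is also a Lipschitz, weakly lower semicontinuous function with no Fréchet subgradient (Sect. 4).
- In every Banach space, a local solution of a smooth problem with $A=X$ is a weak sharp minimum if and only if the solution set is normally compact and satisfies the limiting criterion. The limiting criterion alone suffices for all such problems if and only if $X$ is Asplund. Subsmooth versions are also proved (Sect. 5).

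Throughout, spaces are real and products carry the sum norm. We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball.

## 2 Preliminaries

Let $S\subset X$ be closed and $u\in S$. The contingent cone, the Clarke tangent cone and the Clarke normal cone are denoted by $T(S,u)$, $T_c(S,u)$ and $N(S,u)$. The Clarke and Fréchet subdifferentials are $\partial$ and $\hat\partial$ (see [3,10]). For $\varepsilon\ge0$ put

$$\hat N_\varepsilon(S,u):=\Big\{u^*\in X^*:\ \limsup_{x\to u,\ x\in S}\frac{\langle u^*,x-u\rangle}{\|x-u\|}\le\varepsilon\Big\},\qquad \hat N:=\hat N_0 .$$

Every $u^*\in\hat N_\varepsilon(S,u)$ satisfies

$$\langle u^*,w\rangle\le\varepsilon\|w\|\quad\forall w\in T(S,u).\tag{2.1}$$

The cone $\tilde N(S,u)$ consists of the weak\* limits of bounded nets $u_i^*\in\hat N_{\varepsilon_i}(S,u_i)$ with $u_i\to u$ in $S$ and $\varepsilon_i\to0$. Using sequences gives $N_M(S,u)$. The two cones agree for separable $X$, since bounded subsets of $X^*$ are then weak\* metrizable. In general,

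$$\hat N(S,u)\subset N_M(S,u)\subset\tilde N(S,u)\subset N(S,u).\tag{2.2}$$

For the last inclusion, let $e\in T_c(S,u)$ and $\alpha>0$. Then $S$ meets $v+t(e+\alpha B_X)$ for all $v\in S$ near $u$ and all small $t>0$. Hence eventually $\langle u_i^*,e\rangle\le\alpha\|u_i^*\|+\varepsilon_i(\|e\|+\alpha)$.

For a locally Lipschitz function $g$, set
$$\tilde\partial g(x):=\{x^*:(x^*,-1)\in\tilde N({\rm epi}\,g,(x,g(x)))\}.$$

Ioffe's approximate normal cone $N_a(S,u)$ [7] consists of those $u^*$ with the following property. For every $\varepsilon>0$ and every finite dimensional subspace $L$, there is $v\in S\cap B(u,\varepsilon)$ such that $u^*\le\varepsilon\|\cdot\|$ on $T(S\cap(v+L),v)$.

We call $S$ *normally compact* at $u$ if there are $C,\delta>0$ and a finite dimensional subspace $L_0$ such that

$$\|v^*\|\le C\big(\|v^*|_{L_0}\|+\varepsilon\big)\quad\forall v\in S\cap B(u,\delta),\ \varepsilon\ge0,\ v^*\in\hat N_\varepsilon(S,v).\tag{2.3}$$

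Equivalently, every weak\* null net in the definition of $\tilde N(S,u)$ is norm null; to see this, normalize functionals violating (2.3). In separable spaces this is the sequential normal compactness of [10].

Epigraphs of Lipschitz functions are normally compact. Indeed, if $\ell$ is a Lipschitz constant, (2.1) applied to the directions $(w,\ell\|w\|)$ gives $\|v^*\|\le\ell|\lambda|+(1+\ell)\varepsilon$ for every $\varepsilon$-normal $(v^*,\lambda)$.

The components of an $\varepsilon$-normal to a product are $\varepsilon$-normals to the factors. Thus finite products preserve normal compactness, and the components of a limiting normal are limiting normals.

We use three known results.

**Lemma 2.1** *Let $S\ne\emptyset$ be closed and $x\notin S$.*

(a) [14, Lemma 2.1] *There is $u\in S$ with $\|x-u\|<2\min\{d(x,S),\,d(x-u,T(S,u))\}$.*

(b) [17, Theorem 3.1] *If $X$ is Asplund, there are $u\in S$ and $u^*\in\hat N(S,u)$ with $\|u^*\|=1$ and $\|x-u\|<2\min\{d(x,S),\,\langle u^*,x-u\rangle\}$.*

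**Lemma 2.2** [12] *If $d(e,T(S,v))\to0$ as $v\to u$ in $S$, with $v=u$ allowed, then $e\in T_c(S,u)$.*

A Banach space is *Grothendieck* if weak\* null sequences in its dual are weakly null. Separable Grothendieck spaces are reflexive.

**Lemma 2.3** *Every nonreflexive Grothendieck space admits a bounded linear surjection onto $\ell_2$.*

Such a space contains $\ell_1$ [6, Corollary 3.1.11]. A surjection $\ell_1\to\ell_2$ is 2-summing and therefore extends to the whole space [4].

## 3 Limiting normals to constraint sets

For an open set $U$, let $\mathcal G(U)$ be the class of Lipschitz functions $g:U\to\mathbb R$ with $\hat\partial g(x)\neq\emptyset$ for all $x\in U$.

**Definition 3.1** A closed set $S$ is a *constraint set near* $u\in S$ if there are an open neighborhood $U$ of $u$ and a family $\{g_i\}\subset\mathcal G(U)$ such that
$$S\cap U=\{x\in U:\ g_i(x)\le0\ \ \forall i\}.$$

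No uniformity in $i$ and no constraint qualification are required. The class is stable under finite intersections and finite products. It contains:

- weakly closed sets, by using the functions $1-\sum_{j\le n}\langle x_j^*,x-z\rangle^2$;
- sets closed for a continuous Hilbertian seminorm $|\cdot|$, by using $r^2-|x-z|^2$ (for example, $L^2$-closed subsets of $L^\infty[0,1]$);
- epigraphs of suprema of functions in $\mathcal G(U)$.

The next lemma is the basis of this section. Finite dimensional reduction combined with penalization goes back to Ioffe [7,8]. Here the penalty is built from the constraints, so no smoothness of the space is needed.

**Lemma 3.1** *Let $S$ be a constraint set near $v$, let $L$ be a finite dimensional subspace, let $\psi:X\to\mathbb R$ be continuous and sublinear, and let $\varepsilon>0$. Suppose that*

$$\psi(w)\ge-\varepsilon\|w\|\quad\forall w\in T(S\cap(v+L),v).\tag{3.1}$$

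*Then there are $x\in S\cap B(v,\varepsilon)$ and $x^*\in\hat N_\varepsilon(S,x)$ such that*

$$\psi(w)+\langle x^*,w\rangle\ge-3\varepsilon\|w\|\quad\forall w\in L.\tag{3.2}$$

*Proof* Assume $v=0$ and put $\psi_0:=\psi+2\varepsilon\|\cdot\|$ on $L$. By (3.1) and compactness of the unit sphere of $L$, there is $r>0$ such that $\psi_0\ge0$ on $S\cap rB_L$. We may assume $4rB_X\subset U$, with $U$ as in Definition 3.1. Fix $\beta>0$ with $3\beta/\varepsilon<\min\{r,\varepsilon\}$.

Mollifying $\psi_0$ gives $\psi_1\in C^1(L)$ with $|\psi_1-\psi_0|\le\beta$. By subadditivity of $\psi_0$, we have $\langle\psi_1'(l),w\rangle\le\psi_0(w)$ for all $l,w\in L$.

The compact set $K:=\{l\in rB_L:\psi_0(l)\le-\beta\}$ misses $S$. Each of its points therefore violates a constraint. After rescaling and taking a finite subcover, we obtain finitely many $l_j\in K$ and $g_j\in\mathcal G(U)$ with these properties:

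- $g_j\le0$ on $S\cap U$ and $g_j(l_j)=2$;
- every $l\in K$ satisfies ${\rm Lip}(g_j)\|l-l_j\|\le1$ for some $j$.

Let $M:=\max_{rB_L}|\psi_1|$. For $\|z\|<3r$ and $(x,l)\in(S\cap rB_X)\times rB_L$, define

$$b(z):=M\sum_j\big([2-g_j(z+l_j)]_+\big)^2,\qquad \Psi(x,l):=\psi_1(l)+b(x-l).$$

If $l\in K$, then $g_j(x-l+l_j)\le g_j(x)+1\le1$ for some $j$, so $\Psi(x,l)\ge0$. If $l\notin K$, then $\Psi(x,l)\ge-2\beta$. Also $\Psi(0,0)\le\beta$. Ekeland's principle gives $(x,l)$ with $\|x\|+\|l\|\le3\beta/\varepsilon$ that minimizes $\Psi+\varepsilon\|\cdot-(x,l)\|$. Neither ball constraint is active at this point.

The function $s\mapsto([2-s]_+)^2$ is $C^1$ and nonincreasing. Hence $-b$ has a Fréchet subgradient $x^*$ at $x-l$. Varying $x$ in $S$ shows that $x^*\in\hat N_\varepsilon(S,x)$. Varying $l$ gives
$$\langle\psi_1'(l),w\rangle+\langle x^*,w\rangle\ge-\varepsilon\|w\|\quad\forall w\in L,$$
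which implies (3.2). ∎

**Theorem 3.1** *Let $S$ be a constraint set near $u$ that is normally compact at $u$, and let $\psi$ be continuous and sublinear. Suppose that for each $\varepsilon>0$ and each finite dimensional $L$, (3.1) holds at some $v\in S\cap B(u,\varepsilon)$. Then there is $u^*\in\tilde N(S,u)$ with $\psi+u^*\ge0$ on $X$.*

*Proof* Apply Lemma 3.1 for all $L\supset L_0$ and all small $\varepsilon$. This gives a net of $\varepsilon$-normals $x^*$ at points tending to $u$. By (3.2), $\|x^*|_L\|\le{\rm Lip}(\psi)+3\varepsilon$, so (2.3) shows that the net is bounded. Any weak\* cluster point has the required property. ∎

**Theorem 3.2** *Let $X$ be any Banach space, and let $S$ be a constraint set near $u$ that is normally compact at $u$. Then*

$$\tilde N(S,u)=N_a(S,u),\qquad N(S,u)=\overline{\rm co}^{w^*}\tilde N(S,u),\tag{3.3}$$

*and for every $e\in X$,*

$$\inf_{\delta>0}\ \sup_{v\in S\cap B(u,\delta)}d(e,T(S,v))\le\sup\{\langle u^*,e\rangle:u^*\in\tilde N(S,u)\cap B_{X^*}\}.\tag{3.4}$$

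*If $u$ is a boundary point of $S$, then $\tilde N(S,u)\ne\{0\}$.*

*Proof* The inclusion $\tilde N\subset N_a$ follows from (2.1), since weak\* convergence is uniform on the unit ball of a finite dimensional subspace. The reverse inclusion is Theorem 3.1 for linear $\psi$.

Let $\mu>0$ be smaller than the left side of (3.4). Then $\mu\le\|e\|$. Define

$$\psi(w):=\inf_{s\ge0}\{\|se-w\|-s\mu\}.\tag{3.5}$$

This function is sublinear, $|\psi|\le\|\cdot\|$, and $\psi(e)\le-\mu$. It is nonnegative on $T(S,v)$ whenever $d(e,T(S,v))\ge\mu$. Theorem 3.1 gives $u^*\in\tilde N(S,u)$ with $-u^*\le\psi$. Thus $\|u^*\|\le1$ and $\langle u^*,e\rangle\ge\mu$, which proves (3.4).

By (3.4) and Lemma 2.2, the polar of $\tilde N(S,u)$ lies in $T_c(S,u)$. Together with (2.2), this proves the second equality in (3.3).

Finally, let $u$ be a boundary point. Lemma 2.1(a) gives points $v\in S$ arbitrarily near $u$ and unit vectors $e$ with $d(e,T(S,v))\ge1/2$. Apply Lemma 3.1 with $L=\mathbb Re$ and the function (3.5) for $\mu=1/2$. We obtain $\varepsilon$-normals of norm at least $1/2-3\varepsilon$. After normalization, (2.3) shows that they have a nonzero weak\* cluster point as $v\to u$ and $\varepsilon\to0$. ∎

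Next we prove the exact extremal principle.

**Theorem 3.3** *Let $S_1,S_2$ be constraint sets near $u\in S_1\cap S_2$, both normally compact at $u$. Suppose that there are $r>0$ and $a_k\to0$ with $(S_1-a_k)\cap S_2\cap B(u,r)=\emptyset$ for all $k$. Then*
$$\tilde N(S_1,u)\cap(-\tilde N(S_2,u))\ne\{0\}.$$

*Proof* Fix a finite dimensional subspace $L$ and a small $\varepsilon>0$. Choose $a=a_k$ with $\|a\|<\varepsilon\min\{\varepsilon,r\}$, and let $\theta(x_1,x_2):=\|x_1-x_2-a\|$. Ekeland's principle gives $v=(v_1,v_2)$, at distance less than $\min\{\varepsilon,r\}$ from $(u,u)$, that minimizes $\theta+\varepsilon\|\cdot-v\|$ on $S_1\times S_2$. The hypothesis forces $\theta(v)>0$.

Put $e:=(v_1-v_2-a)/\theta(v)$, and let $\psi$ be the directional derivative of $\theta$ at $v$. Then $\psi(w_1,w_2)\le\|w_1-w_2\|$ and $\psi(0,e)=-1$. Moreover, $\psi\ge-\varepsilon\|\cdot\|$ on $T(S_1\times S_2,v)$.

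Apply Lemma 3.1 with the subspace $(L+\mathbb Re)^2$. Testing (3.2) on $(w,w)$, $(w,0)$, $(0,w)$ and $(0,e)$, we obtain $\varepsilon$-normals $x_j^*$ to $S_j$, at points within $2\varepsilon$ of $u$, such that

$$\|(x_1^*+x_2^*)|_L\|\le6\varepsilon,\qquad\|x_j^*|_L\|\le1+3\varepsilon,\qquad\|x_2^*\|\ge1-3\varepsilon .$$

Let $L$ increase and $\varepsilon\to0$. By (2.3), these pairs are eventually bounded, and each cluster point has the form $(u^*,-u^*)$ with $u^*\ne0$. ∎

Call a locally Lipschitz function $g$ *admissible at* $x$ if its epigraph is a constraint set near $(x,g(x))$. This holds if $g$ is weakly lower semicontinuous. It also holds if, near $x$, $g$ is the supremum of any family in $\mathcal G(U)$.

**Theorem 3.4** *Let $g_1,g_2$ be admissible at $x$.*

(a) *$\partial g_j(x)=\overline{\rm co}^{w^*}\tilde\partial g_j(x)$. In particular, $\tilde\partial g_j(x)\neq\emptyset$.*

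(b) *$\tilde\partial(g_1+g_2)(x)\subset\tilde\partial g_1(x)+\tilde\partial g_2(x)$.*

(c) *Let $A$ be a constraint set near $x$ that is normally compact at $x$. If $g_2(x)=0$ and $x$ locally minimizes $g_1$ on $A\cap\{g_2\le0\}$, then for some $\lambda\in[0,1]$,*
$$0\in\lambda\tilde\partial g_1(x)+(1-\lambda)\tilde\partial g_2(x)+\tilde N(A,x).$$

*Proof* (a) The Clarke normal cone of ${\rm epi}\,g_j$ at $(x,g_j(x))$ is $\mathbb R_+(\partial g_j(x)\times\{-1\})$. By (2.2) and Theorem 3.2, the limiting cone is a nonzero subcone, so it equals $\mathbb R_+(\tilde\partial g_j(x)\times\{-1\})$. The cone generated by the weak\* compact set $\overline{\rm co}^{w^*}\tilde\partial g_j(x)\times\{-1\}$ is weak\* closed. Now (3.3) gives (a).

(b) Let $\ell$ be a Lipschitz constant of $g_1$ and $g_2$ near $x$. Put $g:=g_1+g_2$ and take $x^*\in\tilde\partial g(x)$. Let $(x_i^*,-\lambda_i)\to(x^*,-1)$ be a defining net of $\varepsilon_i$-normals at points $(v_i,r_i)$. Writing $d^-g$ for the lower Dini derivative, (2.1) gives
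$$\langle x_i^*,w\rangle-\lambda_i\,d^-g(v_i;w)\le\varepsilon_i(1+2\ell)\|w\|.$$
Hence, given $\varepsilon>0$ and a finite dimensional $L$, there is $v$ arbitrarily near $x$ with $d^-g(v;\cdot)\ge x^*-\varepsilon\|\cdot\|$ on $L$.

Let $S:={\rm epi}\,g_1\times{\rm epi}\,g_2$. On its contingent cone at $(v,g_1(v),v,g_2(v))$ we have

$$\psi(w_1,s_1,w_2,s_2):=s_1+s_2+\ell\|w_1-w_2\|-\langle x^*,w_1\rangle\ \ge\ d^-g(v;w_1)-\langle x^*,w_1\rangle .$$

Thus Theorem 3.1 applies to $S$ and $\psi$. The inequality $\psi+u^*\ge0$ forces $u^*=(x_1^*,-1,x_2^*,-1)$ with $x_1^*+x_2^*=x^*$.

(c) We have $\max\{g_1-g_1(x),g_2\}\ge0$ on $A$ near $x$. Therefore
$$\psi(w_1,s_1,w_2,s_2,w_3):=\max_{j=1,2}\{s_j+\ell\|w_j-w_3\|\}$$
is nonnegative on the contingent cone of ${\rm epi}\,g_1\times{\rm epi}\,g_2\times A$ at $(x,g_1(x),x,0,x)$. Theorem 3.1 gives a limiting normal $(x_1^*,-\lambda_1,x_2^*,-\lambda_2,x_3^*)$ with $\lambda_j\ge0$, $\lambda_1+\lambda_2=1$ and $x_1^*+x_2^*+x_3^*=0$. By the proof of (a), $x_j^*\in\lambda_j\tilde\partial g_j(x)$ for $j=1,2$. ∎

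*Remark* Relations between limiting and approximate normals were obtained under assumptions on the space in [8,11]. The set of [5] is a Lipschitz epigraph, hence normally compact. So even in separable spaces, the constraint set hypothesis cannot be dropped from Theorem 3.2.

## 4 Constraint sets without normals

We now show that normal compactness cannot be dropped either.

**Theorem 4.1** *Let $X$ be a non-Asplund Banach space. There is a $C^\infty$ function $\phi:X\to[0,\infty)$, each of whose derivatives is bounded, such that $S:=\phi^{-1}(0)$ satisfies $\emptyset\ne S\ne X$ and*
$$\tilde N(S,u)=\{0\}\quad\forall u\in S .$$
*If $X$ is separable, $S$ can also be chosen weakly closed.*

The cone $\tilde N$ does not change under renorming. We may therefore write $X=Z\times\mathbb R$, where $Z$ is non-Asplund and hence nonreflexive. The construction combines a rough convex function with a sequence of functions that can be increased simultaneously at uniformly bounded cost.

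**Lemma 4.1** *There are bounded linear operators $\Lambda:Z\to E$, with $E=c_0$ or $E=\ell_2$, and $J_0:Z\to\ell_2$, and there are functions $c_m:Z\to\mathbb R$ $(m\ge1)$, with the following properties. Here*
$$D_n:=\{w:\ c_m(z+tw)\ge c_m(z)\ \ \forall z\in Z,\ t\ge0,\ m\ge n\}.$$

(a) *Each $c_m$ is continuous for the seminorm $\|J_0\cdot\|$. Moreover, $c_m(z)\to0$ for each $z$, and the $c_m$ have a common zero.*

(b) *$\bigcup_nD_n$ is dense in $Z$, and $d(w,D_1)\le C\|\Lambda w\|$ for some $C>0$ and all $w$.*

(c) *For each $R>0$ there is $C_R>0$ as follows. Given $\|z\|\le R$, $n\ge1$ and $t\in(0,1]$, there is $z'$ with $\|z'-z\|\le C_Rt$, $c_m(z')\ge c_m(z)$ for all $m$, and $c_m(z')\ge c_m(z)+t$ for $m\le n$.*

(d) *For each $z$, either every $c_m$ is Lipschitz near $z$, or $c_m(z)=-1/m$ for all large $m$.*

*If $Z$ is separable, the $c_m$ can be chosen linear.*

*Proof* *Case 1: $Z$ is not Grothendieck.* This includes the separable case. There are a weak\* null sequence $(z_m^*)$ and $z^{**}\in Z^{**}$ with $\langle z^{**},z_m^*\rangle\ge1$ for all $m$. Put
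$$c_m:=z_m^*,\qquad \Lambda z:=(c_m(z))_m\in c_0,\qquad J_0z:=(2^{-m}c_m(z))_m .$$
Properties (a) and (d) are clear.

Let $\rho:=\|z^{**}\|$. The closure of $\Lambda(\rho B_Z)-c_0^+$ contains $B_{c_0}$. Otherwise, separation gives a nonnegative $\lambda\in\ell_1$ with
$$\sum\lambda_m>\rho\Big\|\sum\lambda_mz_m^*\Big\|\ge\sum\lambda_m,$$
which is impossible. Thus every $a\in c_0$ satisfies $a\le\Lambda w_1+a_1$ coordinatewise for some $w_1$, $a_1$ with $\|w_1\|\le\rho\|a\|$ and $\|a_1\|\le\|a\|/2$. Iterating gives $w'$ with $\Lambda w'\ge a$ and $\|w'\|\le2\rho\|a\|$.

Taking $a=t\,1_{[1,n]}$ proves (c). Taking $a=-1_{[n,\infty)}\Lambda w$ gives $d(w,D_n)\le2\rho\sup_{m\ge n}|c_m(w)|$, which proves (b).

*Case 2: $Z$ is Grothendieck.* Let $\Lambda=J_0:Z\to\ell_2$ be the surjection of Lemma 2.3. Define

$$s_m(\xi):=\Big(\sum_{i\ge m}\xi_i^2\Big)^{1/4},\qquad c_m(z):=s_m(\Lambda z)-\frac1m .$$

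A common zero is obtained from $\xi_m^2=m^{-4}-(m+1)^{-4}$, so (a) holds. The set $D_n$ contains every $w$ for which $\Lambda w$ is supported in $[1,n)$, so (b) follows from the open mapping theorem. Property (d) holds because $s_m$ is locally Lipschitz where it is positive and is nonincreasing in $m$.

For (c), put $\xi:=\Lambda z$ and $s_i:=s_i(\xi)$. Obtain $\xi'$ by multiplying each nonzero $\xi_i$ by $1+3t/s_i$ and then increasing the absolute value of the $n$th coordinate by $4t^2$. Summing over the indices with $s_i>0$, we have

$$\sum\frac{\xi_i^2}{s_i^2}=\sum\frac{s_i^4-s_{i+1}^4}{s_i^2}\le2\sum(s_i^2-s_{i+1}^2)=2\|\xi\|.$$

Hence $\|\xi'-\xi\|\le(3\sqrt{2\|\xi\|}+4)t$. No $s_m$ decreases, and for $m\le n$,
$$s_m(\xi')^2\ge\max\{s_m^2+3ts_m,\ 4t^2\}\ge(s_m+t)^2 .$$
It remains to lift $\xi'-\xi$ by the open mapping theorem. ∎

The next lemma adapts the rough functions of Leach and Whitfield [9] to directions on which $\Lambda$ is small. Its use of a minimal compact set is a standard device from the theory of Asplund spaces.

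**Lemma 4.2** *There is a sequence $(a_i^*)\subset B_{Z^*}$ such that $p:=\sup_ia_i^*$ has the following property. For all $z\in Z$, all $t,\alpha>0$ and every finite $F\subset Z^*$, there is $v\in B_Z$ annihilated by $F$ with*
$$\|\Lambda v\|\le\alpha\quad\text{and}\quad p(z+tv)\ge p(z)+t/8 .$$

*Proof* Take a separable closed subspace $Z_1\subset Z$ with nonseparable dual, and let $\pi:Z^*\to Z_1^*$ be restriction. The subspace $W:=\Lambda^*E^*$ is separable. Riesz's lemma and transfinite induction give an uncountable subset of $B_{Z_1^*}$ whose distinct elements $a,b$ satisfy $d(a-b,\pi W)>1/2$. The weak\* topology of $B_{Z_1^*}$ is second countable, so this subset contains a nonempty countable set $M_1$ without weak\* isolated points.

By Zorn's lemma, there is a minimal weak\* compact set $K\subset B_{Z^*}$ with $\pi K\supset M_1$. Let $M=\{a_i^*\}$ consist of one preimage in $K$ of each point of $M_1$. For $a\in M$, the image of the weak\* closure of $M\setminus\{a\}$ is compact and therefore contains $M_1$. By minimality, that closure is $K$. Thus $M$ has no weak\* isolated points. Also $d(a-b,W)>1/2$ for distinct $a,b\in M$.

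It follows that the slice $\{a\in M:\langle a,z\rangle>p(z)-t/24\}$ is infinite. Some $a$ in this slice satisfies
$$d(a,\,W+{\rm span}\,F)\ge1/5 .$$
Otherwise the finite dimensional image of ${\rm span}\,F$ in $Z^*/\overline W$ would contain an infinite, bounded, $1/10$-separated set.

There is then $v\in B_Z$ annihilated by $F$ with $\|\Lambda v\|\le\alpha$ and $\langle a,v\rangle>1/6$. If not, we would have $a\le\frac16\|\cdot\|+\frac1{6\alpha}\|\Lambda\cdot\|$ on the common kernel of $F$. The Hahn–Banach theorem would then give $a\in\frac16B_{Z^*}+W+{\rm span}\,F$, a contradiction. For this $v$,
$$p(z+tv)\ge p(z)-t/24+t/6=p(z)+t/8.\qquad∎$$

Put $q_m:=\arctan(\max_{i\le m}a_i^*)$ and $q:=\arctan p$. These functions are 1-Lipschitz, their absolute values are less than 2, and $q_m\uparrow q$ pointwise. Define

$$h_k(z):=\inf_{m\ge k}\{2^{-k}q_m(z)+k\,c_m(z)\},\qquad H:=\sum_{k\ge1}h_k,\qquad S:=\{(z,s):s\le H(z)\}.$$

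Since $c_m(z)\to0$, we have

$$-\infty<h_k(z)\le2^{-k}q(z)\le2^{1-k}.\tag{4.1}$$

Thus $H$ takes values in $[-\infty,2]$. It is finite at a common zero of the $c_m$, so $\emptyset\ne S\ne X$.

The idea of the next lemma is that the roughness of $q$ lets us increase $h_k$, and the correction this requires is only $O(1/k)$ times the gain.

**Lemma 4.3** *For each $R>0$ there is $C'>0$ with the following property. If $(z,s)\in S$, $\|z\|\le R$, and $(z^*,\lambda)\in\hat N_\varepsilon(S,(z,s))$ has norm at most 1, then*
$$\lambda\le C'(1/k+2^k\varepsilon)\quad\forall k\ge1 .$$

*Proof* Fix $k$ and $t\in(0,1)$. Put
$$\kappa:=\frac1{16(1+(R+1)^2)},\qquad\alpha:=\frac{2^{-k}\kappa}k .$$
Choose $n$ with $q_n(z)\ge q(z)-\alpha t$. Apply Lemma 4.2 with $F=\{z^*,a_1^*,\dots,a_n^*\}$, together with Lemma 4.1(b). We obtain $v\in B_Z$ annihilated by $F$, and $v'\in D_1$, such that
$$\|v'-v\|\le\alpha,\qquad q(z+tv)\ge q(z)+2\kappa t .$$

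For $m\le n$ we have $q_m(z+tv)=q_m(z)$. For $m>n$ we have $q_m(z+tv)\ge q_n(z)\ge q_m(z)-\alpha t$. Hence $z_1:=z+tv'$ satisfies, for all $m$,

$$q_m(z_1)\ge q_m(z)-2\alpha t,\qquad c_m(z_1)\ge c_m(z),\qquad q(z_1)>q(z)+\kappa t .$$

Since $2^{-k}\kappa=k\alpha$, the last inequality and (4.1) give an integer $n'$ such that

$$2^{-k}q_m(z_1)+k\,c_m(z_1)\ge h_k(z)+k\alpha t\quad\forall m>n'.\tag{4.2}$$

Apply Lemma 4.1(c) at $z_1$ to increase $c_1,\dots,c_{n'}$ by $\alpha t$. This gives $z_2$ with $\|z_2-z_1\|\le C_{R+2}\,\alpha t$. Put $\gamma:=2+C_{R+2}$. Then $q_m(z_2)\ge q_m(z)-\gamma\alpha t$ and $c_m(z_2)\ge c_m(z)$ for all $m$. Consequently
$$h_j(z_2)\ge h_j(z)-2^{-j}\gamma\alpha t\quad\forall j .$$
For $j=k$, use the increase of $c_m$ when $m\le n'$ and (4.2) when $m>n'$. This gives the stronger estimate
$$h_k(z_2)\ge h_k(z)+k\alpha t-2^{-k}\gamma\alpha t .$$
Summing over $j$ shows that $(z_2,\ s+(k-\gamma)\alpha t)\in S$.

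We have $\|z_2-z-tv\|\le\gamma\alpha t$ and $\langle z^*,v\rangle=0$. So the new point lies within $3\gamma t$ of $(z,s)$, and $\langle z^*,z_2-z\rangle\ge-\gamma\alpha t$. Letting $t\downarrow0$ in the definition of $\hat N_\varepsilon$ yields
$$\lambda(k-\gamma)\alpha-\gamma\alpha\le3\gamma\varepsilon .$$
Since $\lambda\le1$, we conclude that $\lambda\le2\gamma/k+3\gamma\,2^k\varepsilon/\kappa$. ∎

*Proof of Theorem 4.1* Let $(z^*,\lambda)\in\tilde N(S,(z,s))$ be the limit of a bounded net of $\varepsilon_i$-normals $(z_i^*,\lambda_i)$ at points $(z_i,s_i)$. After scaling, the net lies in the unit ball. Since $S$ is a hypograph, $\lambda_i\ge-\varepsilon_i$. Lemma 4.3 gives $\limsup\lambda_i\le C'/k$ for every $k$. Hence $\lambda=0$.

If $c_m(z)=-1/m$ for all large $m$, then $h_k(z)\le2^{1-k}-1$ for all large $k$. This would give $H(z)=-\infty$, which is impossible. By Lemma 4.1(d), every $c_m$ is therefore Lipschitz near $z$.

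Let $w\in D_n$, and let $\ell$ be a Lipschitz constant of $c_1,\dots,c_n$ near $z$. The terms $h_k$ with $k\ge n$ involve only functions $c_m$ that are nondecreasing along $w$. So for $z'$ near $z$ and small $t>0$,
$$H(z'+tw)\ge H(z')-\ell't,\qquad\text{where }\ \ell':=(1+n^2\ell)\|w\|.$$
Thus eventually $(w,-\ell')\in T(S,(z_i,s_i))$. By (2.1) and $\lambda=0$, we get $\langle z^*,w\rangle\le0$. Since $\bigcup_nD_n$ is dense, $z^*=0$.

It remains to construct $\phi$. Consider the operator
$$J(z,s):=\big(s,\ J_0z,\ (2^{-i}\langle a_i^*,z\rangle)_i\big)$$
with values in a separable Hilbert space. All $q_m$ and $c_m$ are continuous for the seminorm $\|J\cdot\|$. By (4.1),
$$H=\inf_n\Big(2^{1-n}+\sum_{k\le n}h_k\Big),$$
so $H$ is upper semicontinuous for this seminorm. Hence $S=J^{-1}(\overline{J(S)})$. When the $c_m$ are linear, the same argument shows that $S$ is weakly closed.

Write the complement of $\overline{J(S)}$ as a countable union of open balls $B(b_j,r_j)$. Let $\chi(t):=e^{-1/t}$ for $t>0$ and $\chi(t):=0$ otherwise. Put
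$$\phi(x):=\sum_j\tau_j\,\chi\big(r_j^2-\|Jx-b_j\|^2\big),$$
where $\tau_j>0$ is so small that the $j$th term and its derivatives of order at most $j$ are bounded by $2^{-j}$. This function has the required properties. ∎

In Asplund spaces one may take $\varepsilon_i=0$ in the definition of $N_M$. This fails in the setting of Sect. 3.

**Theorem 4.2** *There is a 1-Lipschitz, weakly lower semicontinuous function $g$ on $\ell_1$ with $\hat\partial g(z)=\emptyset$ for every $z$.*

*Proof* Identify $\ell_1$ with the $\ell_1$-sum of countably many copies of itself, and write $z=(z_0,z_1,\dots)$. Let $Q:\ell_1\to c_0$ be a linear operator of norm at most 1 such that each $a\in c_0$ has a preimage of norm at most $2\|a\|$. In this proof, put

$$q_m(z):=\arctan\sum_{i\le m}|z_0(i)|,\qquad q(z):=\arctan\|z_0\|,\qquad\omega_k(s):=d(s,2^{2-k}\mathbb Z),$$

$$h_k(z):=\inf_m\{2^{-k}q_m(z)+\omega_k((Qz_k)_m)\},\qquad H:=\sum_{k\ge1}h_k .$$

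Then $0\le h_k\le2^{-k}q<2^{1-k}=\max\omega_k$, and
$$|h_k(z)-h_k(z')|\le2^{-k}\|z_0-z_0'\|+\|z_k-z_k'\|.$$
So $g:=-H$ is 1-Lipschitz. It is weakly lower semicontinuous because the series converges uniformly.

Suppose that $(z_0^*,z_1^*,\dots)$ is a Fréchet supergradient of $H$ at $z$. For $k\ge1$, adding an element of $\ker Q$ to $z_k$ leaves $H$ unchanged. Hence $z_k^*=Q^*\lambda_k$ for some $\lambda_k\in\ell_1$. The value of $H$ is also unchanged when finitely many coordinates of $Qz_k$ are shifted by $\pm2^{2-k}$. Such a shift needs a displacement of norm at most $2^{3-k}$. The supergradient inequality therefore gives $\|\lambda_k\|_1\to0$. Fix $k$ with $\|\lambda_k\|_1\le1/2$.

For $t\in(0,1)$, choose $n$ with $|z_0(n)|\le t/4$, and choose $v=\pm e_n$ with $\langle z_0^*,v\rangle\le0$. Let $z'$ be obtained by adding $tv$ to $z_0$. No $q_m$ decreases, and $q(z')>q(z)+\kappa t$ for some $\kappa>0$ independent of $t$. Put $\beta:=2^{-k}\kappa t$. Then
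$$h_k(z)+\beta<2^{-k}q(z')<\max\omega_k .$$

By the first inequality, only finitely many terms in the infimum defining $h_k(z')$ lie below $h_k(z)+\beta$. Each falls short by at most $\beta$. By the second inequality, we can raise them all to that level by moving the corresponding coordinates of $Qz_k$ by at most $\beta$.

We obtain $z''$ with $\|z''-z\|\le t+2\beta$ and $H(z'')\ge H(z)+\beta$. The supergradient inequality gives $\beta\le\beta/2+o(t)$, which is false for small $t$. ∎

## 5 Weak sharp minima of subsmooth infinite optimization problems

We return to (OP). Assume that $Y$ is compact, $A$ is closed, and $f$ and $(x,y)\mapsto\phi_y(x)$ are real-valued and continuous. Fix a local solution $\bar x$. Let $S$ now denote the set of feasible points $x$ with $f(x)=f(\bar x)$, and put
$$P(x):=f(x)-f(\bar x)+[\Phi(x)]_++d(x,A).$$
Following [18], $\bar x$ is a *weak sharp minimum* if $\eta\,d(\cdot,S)\le P$ near $\bar x$ for some $\eta>0$.

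The family $\{\phi_y\}$ is *subsmooth* at $a$ [18] if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\langle v^*,x-v\rangle\le\phi_y(x)-\phi_y(v)+\varepsilon\|x-v\|$$
for all $x,v\in B(a,\delta)$, $y\in Y$ and $v^*\in\partial\phi_y(v)$. This also defines subsmoothness of the single function $f$. For the set $A$ [1], the required inequality is $\langle v^*,x-v\rangle\le\varepsilon\|x-v\|$ for $x,v\in A\cap B(a,\delta)$ and $v^*\in N(A,v)\cap B_{X^*}$.

We call (OP) *subsmooth* if $f$ and the $\phi_y$ have a common Lipschitz constant near $\bar x$, and $f$, $\{\phi_y\}$ and $A$ are subsmooth at all points near $\bar x$. We call it *smooth* if $A=X$, $f$ is $C^1$, and $(x,y)\mapsto\phi_y'(x)$ is continuous. Smooth problems are subsmooth [18, Proposition 3.2].

For $u\in S$ put

$$\Gamma(u):=\partial f(u)+\overline{\rm co}^{w^*}\Big(\{0\}\cup\bigcup_{\phi_y(u)=0}\partial\phi_y(u)\Big)+N(A,u)\cap B_{X^*}.$$

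The limiting criterion is

$$\exists\,\eta,r>0:\qquad\tilde N(S,u)\cap\eta B_{X^*}\subset\Gamma(u)\quad\forall u\in S\cap B(\bar x,r).\tag{L}$$

We quote two facts established in the proofs of [18, Theorems 4.1 and 4.2]. Let (OP) be subsmooth and let $u\in S$ be near $\bar x$. First, $\partial P(u)\subset\Gamma(u)$. Second, for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle v^*,x-v\rangle\le P(x)+\varepsilon\|x-v\|\quad\forall x\in B(u,\delta),\ v\in S\cap B(u,\delta),\ v^*\in\Gamma(v).\tag{5.1}$$

Necessity of (L) follows from a standard regularity argument (compare [1]), which we include for completeness.

**Lemma 5.1** *Let (OP) be subsmooth, and let $\bar x$ be a weak sharp minimum with constant $\eta$. Then $N(S,u)\cap\eta B_{X^*}\subset\Gamma(u)$ for all $u\in S$ near $\bar x$. In particular, (L) holds.*

*Proof* Write $d_S:=d(\cdot,S)$ and fix $w\in X$. For $x$ near $u$ and small $t>0$, choose $v\in S$ with $\|x-v\|\le d_S(x)+t^2$. Since $P(v)=0$,
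$$d_S(x+tw)-d_S(x)\le d_S(v+tw)+t^2\le\eta^{-1}\big(P(v+tw)-P(v)\big)+t^2 .$$
Hence $\eta\,\partial d_S(u)\subset\partial P(u)\subset\Gamma(u)$. By (5.1), $\Gamma(u)\subset\hat N(S,u)$. On the other hand,
$$\hat N(S,u)\cap B_{X^*}=\hat\partial d_S(u)\subset\partial d_S(u)$$
by [10, Corollary 1.96]. Thus $\hat N(S,u)\cap B_{X^*}=\partial d_S(u)$.

By the Krein–Šmulian theorem, $\hat N(S,u)$ is weak\* closed. Since $N(S,u)$ is the weak\* closure of $\mathbb R_+\partial d_S(u)$, it equals $\hat N(S,u)$. The assertion follows. ∎

**Theorem 5.1** *Let $X$ be any Banach space and let (OP) be subsmooth. Suppose that $S$ is a constraint set near $\bar x$, which holds whenever $A$ is one, and that $S$ is normally compact at $\bar x$. Then $\bar x$ is a weak sharp minimum if and only if (L) holds.*

*Proof* Subsmoothness makes every Clarke subgradient of $f$ and $\phi_y$ a Fréchet subgradient. So these functions belong to $\mathcal G(U)$ for a common neighborhood $U$ of $\bar x$. Since $\bar x$ is a local solution, $S$ is locally given by $x\in A$, $f(x)\le f(\bar x)$ and $\phi_y(x)\le0$. This proves the assertion about $A$.

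Necessity is Lemma 5.1. Conversely, assume (L). The hypotheses on $S$ persist at nearby points, so (3.4) gives
$$\eta\,d(e,T(S,u))\le\sup_{u^*\in\Gamma(u)}\langle u^*,e\rangle$$
for all $e\in X$ and all $u\in S$ near $\bar x$.

Let $x\notin S$ be near $\bar x$, and take $u$ from Lemma 2.1(a). Then $\|u-\bar x\|\le3\|x-\bar x\|$. Using $e=x-u$, and (5.1) at $\bar x$ with $\varepsilon=\eta/4$, we get

$$\tfrac\eta2\|x-u\|\le P(x)+\tfrac\eta4\|x-u\|.\tag{5.2}$$

Hence $\frac\eta4d(x,S)\le P(x)$. ∎

**Corollary 5.1** *Let $X$ be any Banach space and let (OP) be smooth. Then $\bar x$ is a weak sharp minimum if and only if $S$ is normally compact at $\bar x$ and (L) holds.*

*Proof* By Theorem 5.1, it suffices to derive normal compactness from weak sharpness with constant $\eta$. The set
$$G:=f'(\bar x)+\overline{\rm co}\big(\{0\}\cup\{\phi_y'(\bar x):y\in Y\}\big)$$
is norm compact, and $\Gamma(u)\subset G+\frac\eta4B_{X^*}$ for $u\in S$ near $\bar x$. Choose a finite dimensional $L_0$ such that $\|x^*\|\le\|x^*|_{L_0}\|+\eta/4$ on $G$.

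By Lemma 5.1, each $u^*\in N(S,u)$ of norm $\eta$ satisfies $\|u^*|_{L_0}\|\ge\eta/4$. Also, (2.1) on the convex cone $T_c(S,u)$ gives $\hat N_\varepsilon(S,u)\subset N(S,u)+\varepsilon B_{X^*}$. Thus (2.3) holds with $C=5$. ∎

Finally, we determine when normal compactness is superfluous.

**Theorem 5.2** *For a Banach space $X$, the following statements are equivalent.*

(i) *$X$ is Asplund.*

(ii) *$N(\Omega,u)=\overline{\rm co}^{w^*}\tilde N(\Omega,u)$ whenever $\Omega\subset X$ is a constraint set near $u$.*

(iii) *Every nonempty proper zero set $\Omega$ of a $C^\infty$ function on $X$ has a point $u$ with $\tilde N(\Omega,u)\ne\{0\}$.*

(iv) *For every subsmooth problem on $X$, a local solution is a weak sharp minimum if and only if (L) holds.*

(v) *Statement (iv) holds for problems with $f=0$, $A=X$ and one $C^\infty$ constraint.*

*The equivalence remains true with $N_M$ in place of $\tilde N$.*

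*Proof* (i)⇒(ii) follows from (1.1) and (2.2).

(ii)⇒(iii). A zero set of a $C^\infty$ function is a constraint set near each of its points. Lemma 2.1(a) gives a point where its contingent cone is not $X$. The Clarke normal cone is nonzero there.

(iii)⇒(i) follows from Theorem 4.1.

(i)⇒(iv). Necessity of (L) is Lemma 5.1. For sufficiency, let $x\notin S$ be near $\bar x$, and take $u$ and $u^*$ from Lemma 2.1(b). Then $\eta u^*\in\Gamma(u)$, so (5.1) again gives (5.2).

(iv)⇒(v) is immediate.

(v)⇒(i). Suppose that $X$ is not Asplund. Take the constraint $\phi\le0$ from Theorem 4.1, and let $\bar x$ be a boundary point of its zero set $S$. Condition (L) holds because $\tilde N(S,u)=\{0\}=\Gamma(u)$ for all $u\in S$. If $\bar x$ were a weak sharp minimum, Lemma 5.1 would give $N(S,u)=\{0\}$, and hence $T(S,u)=X$, for all $u\in S$ near $\bar x$. This contradicts Lemma 2.1(a).

By (2.2), each of these arguments also applies to $N_M$. ∎
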